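# QUASICONVEXITY OF FINITE ORDER AND SYSTEMS OF INEQUALITIES IN G-CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

Balaj's theorem on systems of inequalities in compact G-convex spaces requires all finite convex combinations of certain functions to be G-quasiconvex. We construct examples showing that no fixed number of terms is enough, even for an approximate conclusion. For $[0,1]$-valued functions on Hausdorff spaces of covering dimension at most $d$, the number of terms needed is $d+1$ for the exact conclusion, and is asymptotic to an explicit multiple of $\log d$ for an approximate one.

## 1. Introduction and preliminaries

Fan [5] proved that a system of lower semicontinuous convex inequalities on a compact convex set is solvable as soon as each of its convex combinations is. After work of Liu [11] and of Granas and Liu [6], Balaj [2, Theorem 10] extended this to G-convex spaces. For $[0,1]$-valued functions, and in the notation explained below, his result reads:

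**Theorem 1.** *Let $(Y\supset D;\Gamma)$ be a compact G-convex space. For $i\in I$ let $f_i,g_i:Y\to[0,1]$, where $f_i$ is lower semicontinuous and $f_i\le g_i$. Put*
$$\alpha=\min_{y\in Y}\sup_{i\in I}f_i(y),\qquad \beta=\sup_{x\in\Delta(I)}\inf_{v\in D}\sum_i x_ig_i(v).$$
*If every finite convex combination of the $g_i$ is G-quasiconvex, then $\alpha\le\beta$.*

The same hypothesis occurs in [2, Theorems 8, 9 and 11]. We ask what remains true when it is imposed only on combinations of at most $k$ functions. For ordinary convexity $k=2$ is enough. It is also enough in a G-convex space if $D=Y$ and the $g_i$ are lower semicontinuous (Theorem 10).

Our main result shows that if either of these last two conditions is dropped, then for every $k$ the difference $\alpha-\beta$ can be arbitrarily close to $1$. The examples have nearly the smallest possible dimension. For Hausdorff spaces of covering dimension at most $d$ we obtain the following.

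- For fixed $0<b<a<1$, the least $k$ for which $\beta\le b$ always implies $\alpha\le a$ is $(\log d)/\kappa(a,b)+O(\log\log d)$, where $\kappa$ is the binary relative entropy (Theorem 7).
- The least $k$ which always gives $\alpha\le\beta$ is $d+1$ (Theorem 8).
- When $d/k$ exceeds an absolute constant, the supremum of $\alpha-\beta$ is within constant factors of $\min\{1,\sqrt{\log(d/k)/k}\}$ (Theorem 9).

We know of no earlier study of this question. The closest work concerns sparse strategies in matrix games. Our positive results use the sampling argument of Althöfer [1] and of Lipton and Young [10], and a theorem of Reis and Rothvoss [14]. Random matrices are a known source of lower bounds for sparse strategies; see Klein and Young [9]. A matrix alone does not give an example here, because its entries must be extended to functions that are quasiconvex on every $\Gamma(A)$. Most of our work goes into this extension.

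We now fix the terminology. All spaces are Hausdorff and $[n]=\{1,\dots,n\}$. We write $\Delta(S)$ for the set of finitely supported probability vectors on $S$, and $\Delta^k(S)$ for those with at most $k$ nonzero coordinates. For $a,b\in(0,1)$ let
$$\kappa(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$

In a *G-convex space* $(Y\supset D;\Gamma)$ (see [12]), $Y$ is a topological space and $D$ is a nonempty subset. Each nonempty finite $A\subset D$ is assigned a set $\Gamma(A)\subset Y$ and a continuous map $\Phi_A:\Delta(A)\to\Gamma(A)$, with $\Phi_A(\Delta(J))\subset\Gamma(J)$ for $\emptyset\ne J\subset A$. A function $\varphi$ on $Y$ is *G-quasiconvex* if $\varphi\le\max_A\varphi$ on $\Gamma(A)$ for every such $A$.

A *system* consists of a compact G-convex space and functions $f_i\le g_i$ with values in $[0,1]$, the $f_i$ being lower semicontinuous. We put $g=(g_i)_{i\in I}$ and define $\alpha,\beta$ as in Theorem 1. The *dimension* of the system is the covering dimension of $Y$. The system has *order* $k$ if $x\cdot g$ is G-quasiconvex for all $x\in\Delta^k(I)$; it then has every smaller order too. Let $\gamma(k,d)$ be the supremum of $\alpha-\beta$ over all systems of order $k$ and dimension at most $d$.

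Our examples have $I$ finite and are of two types.

*Type I.* $Y$ is a simplex, $D$ is its set of vertices, $\Gamma(A)=\operatorname{co}A$, and the functions $f_i=g_i$ are continuous.

*Type II.* $D=Y$ is a convex polytope and the $f_i$ are continuous. Each $\Gamma(A)$ is a contractible set containing $A$, and $A\subset\Gamma(B)$ implies $\Gamma(A)\subset\Gamma(B)$.

In type II, $\Gamma(A)$ need not be the ordinary convex hull. The maps $\Phi_A$ exist automatically: since $\Gamma$ is monotone with contractible values, they can be built face by face, as in Horvath [8].

**Remark 1.** For a nonempty finite set $W\subset\mathbb R^I$ put
$$\operatorname{hull}_kW=\{z\in\mathbb R^I: x\cdot z\le\max_{w\in W}x\cdot w\ \text{ for all }x\in\Delta^k(I)\}.$$
This set is convex and contains $W$, and $W'\subset\operatorname{hull}_kW$ implies $\operatorname{hull}_kW'\subset\operatorname{hull}_kW$. A system has order $k$ exactly when $g(\Gamma(A))\subset\operatorname{hull}_kg(A)$ for all $A$.

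## 2. Main results

We need three known results. The first is Hoeffding's inequality [7, Theorem 1].

**Lemma 2.** *Let $0<b<a<1$. The average of $n$ independent copies of a $[0,1]$-valued random variable of mean at most $b$ is at least $a$ with probability at most $e^{-n\kappa(a,b)}$. Moreover, $\kappa(a,b)\ge2(a-b)^2$.*

The second is the case $p=\infty$ of [14, Corollary 5].

**Lemma 3.** *There is an absolute constant $C$ such that, for $1\le k\le n$ and $X\subset[-1,1]^n$, each point of $\operatorname{co}X$ is within $C\sqrt{\log(2n/k)/k}$, in the maximum norm, of an average of $k$ not necessarily distinct points of $X$.*

The third is the Vapnik–Chervonenkis inequality [4, Theorem 12.5].

**Lemma 4.** *Let $\mathcal W$ be a family of events in a finite probability space, with at most $S$ traces on any set of at most $n$ points. In $n$ independent trials, the probability that the relative frequency of some $W\in\mathcal W$ differs from $\mathbb P(W)$ by more than $\eta$ is at most $8Se^{-n\eta^2/32}$.*

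The dimension enters through the next lemma, which is the usual partition of unity argument with control of the supports.

**Lemma 5.** *Suppose that a system has dimension at most $d$, and that $a<\alpha$ and $b>\beta$. Then there are $A\subset D$ with $1\le|A|\le d+1$, $y\in\Gamma(A)$ and $x\in\Delta^{d+1}(I)$ such that*
$$g_i(y)>a\quad(i\in\operatorname{supp}x),\qquad x\cdot g(v)<b\quad(v\in A).$$

**Proof.** Every open cover of $Y$ has a finite subordinate partition of unity with at most $d+1$ functions nonzero at each point. Applying this to the sets $\{f_i>a\}$, we obtain a finite $I_0\subset I$ and a continuous $p:Y\to\Delta^{d+1}(I_0)$ such that $p_i(y)>0$ implies $f_i(y)>a$.

Since $b>\beta$, the open sets $\{y:p(y)\cdot g(v)<b\}$, $v\in D$, also cover $Y$. Hence there are a finite $B\subset D$ and a continuous $q:Y\to\Delta^{d+1}(B)$ such that $q_v(y)>0$ implies $p(y)\cdot g(v)<b$.

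By Brouwer's theorem, $q\circ\Phi_B$ has a fixed point $u\in\Delta(B)$. Take $y=\Phi_B(u)$, $A=\operatorname{supp}u$ and $x=p(y)$. ∎

The following lemma turns finite data into systems.

**Lemma 6.** *Let $V,I$ be finite sets, $2\le m\le N=|V|$ and $a,b\in(0,1)$. Let $w:V\to[0,1]^I$, and let $L\subset[0,1]^I$ be a convex polytope. Suppose that:*

(i) *$N^{-1}\sum_{v\in V}w_i(v)\le b$ for each $i\in I$;*

(ii) *$L$ meets $\operatorname{hull}_kw(A)$ whenever $A\subset V$ and $|A|=m$;*

(iii) *if $H\subset V$ and $|H|<m$, then every point of $\operatorname{co}(L\cup w(H))$ has a coordinate greater than $a$.*

*Then there is a system of type I, order $k$ and dimension $N-1$ with $\alpha>a$ and $\beta\le b$. There is also such a system of type II, of dimension $N-1+\dim L$, if* (iii) *is replaced by the stronger condition*

(iii′) *if $|H|<m$ and $z\in L$, then for some $i$ we have $z_i>a$ and $w_i(v)>a$ for all $v\in H$.*

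**Proof.** For type I take $Y=\Delta(V)$ and identify $V$ with its set of vertices. For each nonempty $A\subset V$ choose $z_A\in\operatorname{hull}_kw(A)$, with $z_A\in w(A)$ if $|A|<m$ and $z_A\in L$ otherwise. Let $g$ take the value $z_A$ at the barycentre of $\Delta(A)$ and be affine on the simplices of the barycentric subdivision. Put $f_i=g_i$.

If $y\in\Delta(B)$, then $g(y)$ is a convex combination of $z_{A_1},\dots,z_{A_r}$ for a chain $A_1\subset\dots\subset A_r\subset B$. Thus $g(y)\in\operatorname{hull}_kw(B)$. As $g=w$ on $V$, the system has order $k$. Let $H$ be the union of the members of the chain with fewer than $m$ elements. Then $|H|<m$ and $g(y)\in\operatorname{co}(L\cup w(H))$, so (iii) gives $\alpha>a$. Averaging over $V$ and using (i) gives $\beta\le b$.

For type II take $D=Y=\Delta(V)\times L$. Order $V$ linearly, and for $u\in\Delta(V)$ let $\tau(u)$ be the first index at which $u$ is largest. Let $Z$ be the closed set $\{u:|\operatorname{supp}u|<m\}$. Define
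$$g(u,z)=\begin{cases}w(\tau(u))&\text{if }u\in Z,\\ z&\text{if }u\notin Z,\end{cases}\qquad\qquad \Gamma(A)=g^{-1}\big(\operatorname{hull}_kg(A)\big).$$
By Remark 1, $\Gamma$ has the inclusion properties required for type II, and the condition of order $k$ holds. Since $g$ takes every value $w(v)$, we again have $\beta\le b$.

We show that $\Gamma(A)$ is contractible. Put
$$P=\{v\in V:w(v)\in\operatorname{hull}_kg(A)\},\qquad Q=L\cap\operatorname{hull}_kg(A),$$
and $Z_P=\{u\in Z:\tau(u)\in P\}$. Then $Q$ is convex and
$$\Gamma(A)=(Z_P\times L)\cup\big((\Delta(V)\setminus Z)\times Q\big).$$

If $Q$ contains a point $z_0$, first move $z$ linearly to $z_0$, and then move $u$ linearly to the barycentre of $\Delta(V)$. Both homotopies stay in $\Gamma(A)$. For the second this holds because at every positive time $u$ has full support and so lies outside $Z$.

If $Q$ is empty, then $P\ne\emptyset$ and $\Gamma(A)=Z_P\times L$. Since $\operatorname{hull}_kw(P)\subset\operatorname{hull}_kg(A)$, condition (ii) gives $|P|<m$. Hence $\Delta(P)\subset Z_P$. Multiply the coordinates of $u$ outside $P$ by $1-t$, $0\le t\le1$, and normalise. This preserves $\tau(u)$ and does not enlarge the support, so it deforms $Z_P$ onto $\Delta(P)$. Thus $\Gamma(A)$ is contractible in this case too.

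It remains to define the $f_i$. Given $(u,z)\in Y$, let $H=\operatorname{supp}u$ if $u\in Z$, and $H=\emptyset$ otherwise. Choose $i$ by (iii′). For $(u',z')$ near $(u,z)$, either $u'\notin Z$ or $\tau(u')\in H$. So near $(u,z)$ the function $g_i$ is bounded below by a number greater than $a$. By compactness there is $a'>a$ such that the interiors of the sets $\{g_i\ge a'\}$ cover $Y$. Take a subordinate partition of unity $(p_i)$ and put $f_i=a'p_i/\max_jp_j$. These functions are continuous, $0\le f_i\le g_i$, and $\alpha=a'$. ∎

We can now prove the main result.

**Theorem 7.** *Let $0<b<a<1$.*

(a) *If a system of order $k$ and dimension at most $d$ has $\alpha>a$ and $\beta\le b$, then $d+1>e^{k\kappa(a,b)}$.*

(b) *For every $k\ge k_0$ there are systems of order $k$, of both types, with $\alpha>a$, $\beta\le b$ and dimension at most $Ck^7e^{k\kappa(a,b)}$. Here $k_0$ and $C$ depend only on a positive lower bound for $b$ and $1-a$.*

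*Consequently, for fixed $a,b$ and $d\to\infty$, the least $k$ such that $\beta\le b$ implies $\alpha\le a$ for all systems of order $k$ and dimension at most $d$ is*
$$\frac{\log d}{\kappa(a,b)}+O(\log\log d).$$

**Proof.** (a) Choose $b<b'<a<a'<\alpha$ and apply Lemma 5 with $a',b'$. For any $i_1,\dots,i_k\in\operatorname{supp}x$ we have
$$a'<\frac1k\sum_{l=1}^kg_{i_l}(y)\le\max_{v\in A}\frac1k\sum_{l=1}^kg_{i_l}(v).\tag{1}$$
Draw the $i_l$ independently according to $x$. Lemma 2 and a union bound give $1\le(d+1)e^{-k\kappa(a',b')}$. Now let $b'\downarrow b$ and use $\kappa(a',b)>\kappa(a,b)$.

(b) All estimates below are for large $k$, and are uniform when $b$ and $1-a$ are bounded away from $0$. Put
$$p=b-\frac2k,\qquad a_1=a+\frac1k,\qquad t=\lceil ak\rceil+2,\qquad \theta=\binom ktp^t(1-p)^{k-t}.$$
We have $\theta\ge(k+1)^{-1}e^{-k\kappa(t/k,p)}$ (see [3, Chapter 11]) and $\kappa(t/k,p)=\kappa(a,b)+O(1/k)$. Hence $1/\theta=O(ke^{k\kappa(a,b)})$. Set
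$$R=\lceil k^3/\theta\rceil,\qquad m=k^2R,\qquad N=km,\qquad V=[N].$$
In particular, $\log m=O(k)$.

Let $\xi_j(v)$, for $j\in[m]$ and $v\in V$, be independent $\{0,1\}$-valued variables of mean $p$. For a $k$-set $J\subset[m]$ and $j\in J$ put
$$X_{J,j}(v)=\begin{cases}\xi_j(v)-a_1&\text{if }\sum_{l\in J}\xi_l(v)=t,\\0&\text{otherwise.}\end{cases}$$
Call $J$ *bad* for an $m$-set $A\subset V$ if $\sum_{v\in A}X_{J,j}(v)\le0$ for some $j\in J$.

Each $X=X_{J,j}(v)$ satisfies $|X|\le1$, $\mathbb EX=\theta(t/k-a_1)\ge\theta/k$ and $\mathbb EX^2\le\theta$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
$$\mathbb Ee^{-X/(2k)}\le e^{-\theta/(4k^2)}.$$
By Markov's inequality, a given $J$ is bad for a given $A$ with probability at most $ke^{-m\theta/(4k^2)}\le ke^{-k^3/4}$. For disjoint sets $J$ these events are independent. So the probability that some $A$ has $R$ pairwise disjoint bad sets is at most
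$$\binom Nm\big(m^kke^{-k^3/4}\big)^R\le\Big((ek)^{k^2}m^kke^{-k^3/4}\Big)^R,$$
which tends to $0$. By Lemma 2, the probability that $N^{-1}\sum_v\xi_j(v)>p+1/k$ for some $j$ is at most $me^{-2N/k^2}$, which also tends to $0$. Fix an outcome for which neither event occurs.

Put $a_2=a_1(1-1/k)$, so that $a_2>a$, and let
$$L_0=\Big\{\zeta\in[0,1]^m:\frac1m\sum_j\zeta_j\ge a_2\Big\}.$$
We claim that $L_0$ meets $\operatorname{hull}_k\xi(A)$ for every $m$-set $A$.

Let $F$ be the union of a maximal disjoint family of sets bad for $A$. Then $|F|<kR=m/k$, so $\zeta=a_1\mathbf 1_{[m]\setminus F}$ belongs to $L_0$. Given $x\in\Delta^k([m])$, enlarge $(\operatorname{supp}x)\setminus F$ to a $k$-set $J$ disjoint from $F$. By maximality, $J$ is not bad. Hence the set
$$A_J=\Big\{v\in A:\sum_{l\in J}\xi_l(v)=t\Big\}$$
is nonempty, and the average of $\xi_j$ over $A_J$ exceeds $a_1$ for every $j\in J$. The average of $x\cdot\xi(v)$ over $A_J$ is therefore at least $a_1\sum_{j\in J}x_j=x\cdot\zeta$. This proves the claim.

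To deal with subsets of $V$ having fewer than $m$ elements, we enlarge the index set. Let
$$I=\{(H,j):H\subset V,\ |H|<m,\ j\in[m]\},\qquad w_{(H,j)}(v)=\max\{\xi_j(v),\mathbf 1_H(v)\}.$$
Let $L$ be the image of $L_0$ under the linear map given by $z_{(H,j)}=\zeta_j$.

We check the conditions of Lemma 6. The average of $w_{(H,j)}$ is at most $p+1/k+m/N=b$, which gives (i). The image of any $x\in\Delta^k(I)$ under $(H,j)\mapsto j$ lies in $\Delta^k([m])$, and $w_{(H,j)}\ge\xi_j$, so the claim gives (ii). For (iii′), choose $j$ with $\zeta_j\ge a_2$ and take $i=(H,j)$. The resulting systems have dimension at most
$$N+m=(k+1)k^2R=O\big(k^7e^{k\kappa(a,b)}\big).$$

For the last assertion, (a) shows that order $\lceil\log(d+1)/\kappa(a,b)\rceil$ suffices. For large $d$, (b) shows that order $\lfloor(\log d-8\log\log d)/\kappa(a,b)\rfloor$ does not. ∎

**Remark 2.** Taking $a$ near $1$ and $b$ near $0$, we obtain systems of any prescribed order, and of either type, with $\alpha-\beta$ arbitrarily close to $1$.

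Also, (a) and Lemma 2 give $\gamma(k,d)\le\sqrt{\log(d+1)/(2k)}$. Since $\kappa(\frac12+\varepsilon,\frac12)\sim2\varepsilon^2$ as $\varepsilon\to0$, part (b) with $b=\frac12$ shows that
$$\gamma(k,d)\sim\sqrt{\frac{\log d}{2k}}\qquad\text{when }k\to\infty,\quad\frac{\log d}{\log k}\to\infty,\quad\frac{\log d}{k}\to0.$$

The exact inequality requires a much higher order.

**Theorem 8.** *Every system of order $d+1$ and dimension at most $d$ satisfies $\alpha\le\beta$. For each $d\ge1$ there are systems of both types, of order $d$ and dimension $d$, with $\alpha>\beta$.*

**Proof.** If $\beta<a<\alpha$, then Lemma 5 with $b=a$ gives the contradiction
$$a<x\cdot g(y)\le\max_{v\in A}x\cdot g(v)<a.$$

For the examples take $V=I=[d+1]$, $m=d+1$, $k=d$ and $L=\{(1,\dots,1)\}$. Let $w_i(v)$ be $0$ if $i=v$ and $1$ otherwise. Condition (i) of Lemma 6 holds with $b=d/(d+1)$. Each $x\in\Delta^d(I)$ vanishes at some $v$, and then $x\cdot w(v)=1$, which gives (ii). Any $i\notin H$ satisfies (iii′), for every $a<1$. ∎

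Theorem 7 loses a power of $k$ in the dimension. A second construction, of type I, finds the size of the gap even when $d$ is only a large multiple of $k$.

**Theorem 9.** *There are absolute constants $C_0,C_1>1$ such that, whenever $d\ge C_0k$,*
$$\frac1{C_1}\min\Big\{1,\sqrt{\frac{\log(d/k)}k}\Big\}\le\gamma(k,d)\le C_1\min\Big\{1,\sqrt{\frac{\log(d/k)}k}\Big\}.$$

**Proof.** For the upper bound take $a'<\alpha$, $b'>\beta$, and $A,y,x$ as in Lemma 5. Apply Lemma 3 to the vectors $(g_i(v))_{v\in A}$, $i\in\operatorname{supp}x$, padded with zeros to length $d+1$, and to their convex combination with weights $x$. Then (1) gives $a'<b'+C\sqrt{\log(2(d+1)/k)/k}$. Since also $\gamma\le1$, the bound follows.

For the lower bound we construct, for each integer $1\le s\le k$, a system of order $k$ with
$$\dim Y<2\cdot10^5\cdot121^sk,\qquad\alpha-\beta\ge\frac1{1400}\sqrt{\frac sk}.\tag{2}$$
It then suffices to take $C_0=10^8$ and $s=\min\{k,\lfloor\log(d/k)/\log C_0\rfloor\}$.

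Put $\rho=\sqrt{s/(8k)}$, $R=11^s$ and $M=128kR$. Let $\varepsilon$ be uniformly distributed on $\{-1,1\}^M$. If $\lambda\in\mathbb R_+^M$ has at most $k$ nonzero coordinates, then
$$\mathbb P(\lambda\cdot\varepsilon\ge\rho\|\lambda\|_1)\ge1/R.\tag{3}$$
Indeed, split its support into at most $s$ blocks of size at most $2k/s$. For the restriction $\lambda'$ to a block, $\mathbb E(\lambda'\cdot\varepsilon)^4\le3\|\lambda'\|_2^4$. The Paley–Zygmund inequality and symmetry show that
$$\lambda'\cdot\varepsilon\ge\tfrac12\|\lambda'\|_2\ge\rho\|\lambda'\|_1$$
with probability at least $3/32>1/11$. The blocks are independent, and (3) follows.

Call a sequence $x^1,x^2,\dots$ in $\Delta^k([M])$ *spread* if each $x^l$ has mass at least $\frac12$ outside the union $F_{l-1}$ of the supports of its predecessors. For a spread sequence of length $R$, let $q_l$ be the probability of the event $G_l$ that $x^r\cdot\varepsilon<\rho/2$ for all $r\le l$.

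With probability at least $q_{l-1}-\frac12$, the event $G_{l-1}$ occurs and the coordinates in $F_{l-1}$ contribute a nonnegative amount to $x^l\cdot\varepsilon$. This depends only on those coordinates. Independently, by (3), the other coordinates contribute at least $\rho/2$ with probability at least $1/R$. Hence $q_{l-1}-q_l\ge(q_{l-1}-\frac12)/R$, and so $q_R\le\frac12+\frac1{2e}$.

Let $\bar\varepsilon$ be the mean of the coordinates of $\varepsilon$. By Chebyshev's inequality, $\mathbb P(\bar\varepsilon>\rho/4)\le16/(M\rho^2)\le1/11$. Put $\xi_j=(\varepsilon_j-\bar\varepsilon)/2$ and $\sigma=\rho/8$. The random vector $\xi$ is symmetric, lies in $[-1,1]^M$ and has coordinate sum $0$. For every spread sequence of length $R$, it belongs to
$$W=\{z\in\mathbb R^M:x^l\cdot z\ge\sigma\text{ for some }l\le R\}$$
with probability at least $\frac12-\frac1{2e}-\frac1{11}>\frac15$.

Let $n=10^5R^2k$. Half-spaces in $\mathbb R^k$ have at most $(en/2k)^{2k}$ traces on $n$ points (see [4, Chapter 13]). The sets $W$ therefore have at most
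$$\Big(\binom Mk(en/2k)^{2k}\Big)^R\le(32e^3\,10^{10}R^5)^{kR}$$
traces. With $\eta=1/20$, the bound in Lemma 4 is less than $\frac12$. Apply that lemma both to $n$ independent copies of $\xi$ and to their negatives. We obtain a family $(\xi(v))_{v\in V}$, with $N=|V|=2n$, which consists of $n$ opposite pairs and has more than $N/10$ members in every set $W$.

Put $m=9N/10$ and
$$L_0=\Big\{\zeta\in[-1,1]^M:\frac1M\sum_j\zeta_j\ge\frac\sigma2\Big\}.$$
We show that $L_0$ meets $\operatorname{hull}_k\xi(A)$ for every $m$-set $A\subset V$.

Call $x\in\Delta^k([M])$ *bad* if $\max_{v\in A}x\cdot\xi(v)<\sigma$. No spread sequence consists of $R$ bad vectors, since its set $W$ would meet $\xi(A)$. Take a maximal spread sequence of bad vectors, and let $F$ be the union of their supports. Then $|F|<kR=M/128$, and every bad vector has mass greater than $\frac12$ on $F$.

The vector $\zeta=\sigma(\mathbf 1-2\cdot\mathbf 1_F)$ lies in $L_0$. If $x$ is not bad, then $x\cdot\zeta\le\sigma\le\max_{v\in A}x\cdot\xi(v)$. If $x$ is bad, then $x\cdot\zeta<0\le\max_{v\in A}x\cdot\xi(v)$, because $A$ contains an opposite pair. Thus $\zeta\in\operatorname{hull}_k\xi(A)$.

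Let $I$ consist of the pairs $(H,j)$ with $H\subset V$, $|H|<m$ and $j\in[M]$. Define $L$ from $L_0$ as in the proof of Theorem 7, and put
$$w_{(H,j)}(v)=\xi_j(v)+\frac\sigma2\mathbf 1_H(v).$$
Condition (ii) of Lemma 6 follows as before. The average of $w_{(H,j)}$ over $V$ is at most $9\sigma/20$. For fixed $H$, the average over $j$ of the coordinates $(H,j)$ is at least $\sigma/2$ on both $L$ and $w(H)$. So every point of $\operatorname{co}(L\cup w(H))$ has a coordinate at least $\sigma/2$.

Finally, apply $r\mapsto(1+r)/3$ to all coordinates. This brings them into $[0,1]$ and preserves (ii). The levels $\sigma/2$ and $9\sigma/20$ now differ by $\sigma/60>\sqrt{s/k}/1400$, so Lemma 6 gives (2). ∎

**Remark 3.** The upper bounds on the gap in Theorems 7 and 9 use only the G-quasiconvexity of the averages $(g_{i_1}+\dots+g_{i_k})/k$, whereas the examples allow all weights.

For $k\le d<C_0k$ our arguments give only $1/(k+1)\le\gamma(k,d)\le O(k^{-1/2})$. We have not determined $\gamma$ in this range, nor whether systems of type II attain the lower bound of Theorem 9 for all $d\ge C_0k$.

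The next statement explains why the features of the two types cannot be combined. It is elementary, and we claim no novelty for it. Quah and Strulovici [13] give a similar reduction to pairs for single crossing functions, and the use of connectedness is classical; see Terkelsen [15].

**Theorem 10.** *A system of order $2$ with $D=Y$ satisfies $\alpha\le\beta$ in each of the following cases:*

(a) *$Y$ is a convex subset of a topological vector space and $\Gamma(A)=\operatorname{co}A$;*

(b) *every $g_i$ is lower semicontinuous.*

**Proof.** Let $v_0\ne v_1$ and $y\in\Gamma(\{v_0,v_1\})$. Consider the closed intervals
$$T_i(y)=\{t\in[0,1]:g_i(y)\le(1-t)g_i(v_0)+tg_i(v_1)\}.$$
If two of them were disjoint, separation in $\mathbb R^2$ would give $x\in\Delta^2(I)$ with $x\cdot g(y)>\max\{x\cdot g(v_0),x\cdot g(v_1)\}$. Hence $T(y)=\bigcap_iT_i(y)$ is a nonempty interval. In case (a) it follows that all convex combinations of the $g_i$ are quasiconvex, and Theorem 1 applies.

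In case (b), regard $\Phi_{\{v_0,v_1\}}$ as a path $\phi$ from $\Gamma(\{v_0\})$ to $\Gamma(\{v_1\})$. The set $\{(r,t)\in[0,1]^2:t\in T(\phi(r))\}$ is compact and its vertical sections are nonempty intervals, so it is connected. It contains $(0,0)$ and $(1,1)$, so every $t\in[0,1]$ occurs. Thus, for finite $J\subset I$, the set
$$E=\{(g_i(y))_{i\in J}:y\in Y\}+\mathbb R_+^J$$
is convex. Given $a<\alpha$, compactness provides $J$ such that $E$ misses $(-\infty,a)^J$. Separation gives $x\in\Delta(J)$ with $x\cdot g\ge a$ on $Y$. Hence $\beta\ge a$. ∎

We finish with the corresponding form of the three-function inequality [2, Theorem 11]. Theorems 7–9 estimate its error term.

**Theorem 11.** *Let $(Y\supset D;\Gamma)$ be a compact G-convex space of dimension at most $d$, and let $X$ be a nonempty set. Let $f,g:X\times Y\to[0,1]$ and $h:X\times D\to[0,1]$ satisfy:*

(i) *$f\le g$ on $X\times Y$ and $g\le h$ on $X\times D$;*

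(ii) *convex combinations of at most $k$ of the functions $g(x,\cdot)$ are G-quasiconvex;*

(iii) *each $f(x,\cdot)$ is lower semicontinuous;*

(iv) *each finite convex combination of the functions $h(x,\cdot)$ is majorised by some $h(x',\cdot)$.*

*Then*
$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{v\in D}h(x,v)+\gamma(k,d),$$
*and $\gamma(k,d)$ cannot be replaced by a smaller number.*

**Proof.** The functions $f(x,\cdot)$ and $g(x,\cdot)$ form a system of order $k$. Its $\alpha$ is the left-hand side, and its $\beta$ is at most $\sup_x\inf_vh(x,v)$ by (i) and (iv). This proves the inequality.

Conversely, given a system of order $k$, take $X=\Delta(I)$ and $h(x,v)=\sum_ix_ig_i(v)$. At the $i$th vertex of $X$ let $f(x,\cdot)=f_i$ and $g(x,\cdot)=g_i$, and for all other $x$ let both be $0$. Then (i)–(iv) hold, $\inf_y\sup_xf=\alpha$ and $\sup_x\inf_vh=\beta$. ∎
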